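# Limits of tail extrapolation for CVaR portfolio optimization with unequal tail indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo and Murthy showed that the Conditional Value-at-Risk (CVaR) of a heavy-tailed loss at a small tail level $\beta$, and its gradient, can be extrapolated from a larger level $\beta_0$. They argued that this divides the sample requirement by $\beta_0/\beta$. We determine how much of this saving survives in long-only portfolio optimization, for nonnegative losses with Pareto-type tails whose indices exceed one and are not all equal. For every choice of indices we construct a fixed distribution with the following property. Unless the sample size is at least $\beta^{-(1-1/\alpha_{\max})}$, up to a logarithmic factor, every near-optimal portfolio is stochastically dominated in the sample with high probability. Hence no law-invariant monetary risk measure of the empirical losses can select one. Under multivariate regular variation, the exponent is attained by minimizing a sum of sample CVaRs at data-driven levels. For the extrapolated gradient method we give conditions for consistency that are sufficient and, under weak tail dependence, also necessary. Its saving is then only $(\beta_0/\beta)^{\alpha_{\min}/\alpha_{\max}}$.

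## 1. Introduction

CVaR is a standard criterion for decisions that must guard against rare, large losses. Let $X$ be the vector of losses on $d$ assets and let $\Theta$ be the unit simplex. The CVaR of a portfolio $\theta$ at tail level $\beta$, and its least value, are

$$C_\beta(\theta)=\min_{v\in\mathbb R}\big\{v+\beta^{-1}E(\theta^\top X-v)^+\big\},\qquad V_\beta=\min_{\theta\in\Theta}C_\beta(\theta).\tag{1}$$

Thus $C_\beta(\theta)$ is the mean of the worst $\beta$ fraction of outcomes [11]. Only about $n\beta$ of $n$ observations fall in this tail, so direct sample averaging calls for $n\gg1/\beta$.

Deo and Murthy [2] reduce this requirement by extrapolation. For a fixed portfolio with positive weights and a bounded ratio $\beta_0/\beta$, they prove that

$$\nabla C_\beta(\theta)\approx(\beta_0/\beta)^{\xi}\,\nabla C_{\beta_0}(\theta),$$

where $1/\xi$ is the smallest tail index. They solve (1) by gradient descent with the resulting estimator, and argue heuristically that the sample requirement falls by the factor $\beta_0/\beta$. How large can this factor be made? If all portfolios share one tail index, near-optimal portfolios can be learned even when $n\beta\to0$ [6, 9]. But the model of [2] allows the assets to have different indices, and we show that this changes the answer.

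Suppose the losses are nonnegative with Pareto-type tails, and let $1/\gamma$ be the largest tail index. Call a data-driven portfolio *consistent* if its CVaR divided by $V_\beta$ tends to one in probability. We make three contributions.

1. **A barrier.** For any unequal indices there is a fixed distribution with the following property. If $n$ is below $\beta^{-(1-\gamma)}$ by a suitable logarithmic factor, then with high probability every portfolio with CVaR $O(V_\beta)$ looks worse than another portfolio in *all $n$ order statistics* (Theorem 2.1). This rules out every procedure that returns undominated portfolios. For two assets the bound also covers non-monotone criteria, such as the Hill-extrapolated CVaR of [2] at polynomially small levels.

2. **The exact range of gradient extrapolation.** Under weak tail dependence, which includes independence, we characterize the triples $(n,\beta_0,\beta)$ for which the method of [2] is consistent (Theorem 3.1). The saving is a power of $\beta_0/\beta$ with exponent less than one, and $\beta_0/\beta$ itself is capped. With three or more distinct indices, no intermediate level reaches the barrier, even if it is chosen from the data.

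3. **A rule that attains the barrier.** Using one data-driven level per asset gives consistency whenever $n\beta^{1-\gamma}\to\infty$, provided the lightest-tailed assets are jointly regularly varying (Theorem 3.2). Under weak tail dependence, no mixture of sample tail CVaRs is consistent outside this range (Corollary 2.1).

For tail indices $6$ and $3$, for instance, the usual requirement $\beta^{-1}$ can be improved to $\beta^{-5/6}$ by such rules, and in general no further. The key observation is that a small holding of a heavier-tailed asset lowers every empirical loss quantile. Its large losses are too rare in the sample to offset this gain, yet they dominate at the target level.

The closest positive results are those of Mainik and Rüschendorf [6] and of Pardhi and Deo [9], whose optimality guarantees concern portfolios with a common tail index. Extrapolation of chance-constrained decisions is studied in [3]. Hyung and de Vries [4] observed, at the population level, that second-order terms make it optimal to hold some of a heavier-tailed asset. Kondor and Varga-Haszonits [5] traced the instability of coherent risk minimization to spurious dominance in samples that are short relative to the number of assets. Here that number is fixed, and can be two. Known lower bounds for extreme quantiles, such as [8], are minimax bounds over families of distributions. Ours hold for a single distribution but concern a class of procedures. Remark 3 shows that some restriction on the procedure is unavoidable.

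Section 2 gives the lower bounds and Section 3 the matching guarantees. Section 4 contains the proofs, with intermediate results proved in the appendix.

**Notation.** The observations $X^1,\dots,X^n$ are i.i.d. copies of $X=(X_1,\dots,X_d)$. We write $X_{j,(m)}$ for the $m$-th largest observation of asset $j$, and $e_j$ for the $j$-th unit vector. "With high probability" means with probability tending to one. Throughout, $d$ is fixed and $\beta=\beta(n)\to0$. The relation $\asymp$ denotes equality up to constant factors, and $K$ denotes constants that may change from line to line.

## 2. Lower bounds for data-driven CVaR minimization

Let $X$ take values in $\mathbb R^d_+$. We measure a portfolio by $R_\beta(\theta):=C_\beta(\theta)/V_\beta$, so consistency means $R_\beta(\hat\theta)\to1$ in probability.

**Assumption 1.** For each $j$, $P(X_j>x)\sim b_jx^{-\alpha_j}$ with $b_j>0$ and $\alpha_j>1$. The $\alpha_j$ are not all equal, and $\alpha_1$ is the largest. For each $\phi\in\Theta$ supported on $J:=\{j:\alpha_j=\alpha_1\}$, the limit $\lim_{x\to\infty}x^{\alpha_1}P(\phi^\top X>x)$ exists.

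The last requirement is automatic if $|J|=1$. In general it follows from multivariate regular variation [10], and hence from the domain-of-attraction condition of [2]. We call the assets in $J$ *light* and those in its complement $H$ *heavy*. Put

$$\xi_j=1/\alpha_j,\qquad\gamma=\xi_1,\qquad\delta_j=\xi_j-\gamma,\qquad\xi_-=\min_{j\in H}\xi_j,\qquad\xi_+=\max_{j\in H}\xi_j.$$

### 2.1. Criteria based on the empirical losses

Let $L_{(1)}(\theta)\ge\dots\ge L_{(n)}(\theta)$ be the ordered values of $\theta^\top X^i$, and put

$$S_k(\theta):=\sum_{m\le k}L_{(m)}(\theta)=\max_{|I|=k}\sum_{i\in I}\theta^\top X^i .$$

Then $S_k/k$ is the sample CVaR at level $k/n$. The subgradients of $S_k$ at $\theta$ are the convex combinations of the vectors $\sum_{i\in I}X^i$ over maximizing sets $I$. Each subgradient $g$ satisfies $g^\top\theta=S_k(\theta)$.

We say that $\theta'$ *dominates* $\theta$ if $L_{(k)}(\theta')<L_{(k)}(\theta)$ for every $k\le n$. A minimizer of the empirical VaR or CVaR at any level is undominated. The same holds for any monotone, cash-additive, law-invariant risk measure, even one chosen after seeing the data.

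Criteria that use an estimated tail index are not monotone, so we introduce a second class. A *$\Lambda$-stable criterion* is a positive function $F$ of the $m$ largest losses, for some $m\le n\Lambda^{-\alpha_1}$, that is homogeneous of degree one and satisfies

$$|\log F(x)-\log F(y)|\le\Lambda\max_{k\le m}|\log x_k-\log y_k|.$$

With $\beta_0=k/n$, the CVaR estimator of [2, Algorithm 2] is

$$\frac{S_k}{k}\Big(\frac{\beta_0}{\beta}\Big)^{\hat\xi},\qquad\hat\xi=\frac1k\sum_{m\le k}\log\frac{L_{(m)}}{L_{(k+1)}}.$$

It is $\Lambda$-stable whenever $\Lambda\ge1+2|\log(\beta_0/\beta)|$ and $k+1\le n\Lambda^{-\alpha_1}$. If $\beta$ is a power of $1/n$, a single $\Lambda=O(\log n)$ therefore covers all $k\le n/(\log n)^{\alpha_1+1}$.

### 2.2. Near-optimal portfolios are dominated in the sample

**Example 1.** Fix indices as in Assumption 1, with $\alpha_2<\alpha_1$. Let $X_1,Y,Y_3,\dots,Y_d$ be independent Pareto variables on $[1,\infty)$ with indices $\alpha_1,\alpha_2,\alpha_3,\dots,\alpha_d$. Let $b=(640\,\alpha_12^{\alpha_1+1}EY)^{-1}$.

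- If $\alpha_1<\alpha_2^2$, set $X_2=bY$.
- Otherwise, set $X_2=bY$ when $X_1\le2$, and $X_2=b/Y$ when $X_1>2$.

For $l\ge3$, set $X_l=X_1+Y_l$. Then $X$ has a density and satisfies Assumption 1. For $d=2$ and indices $6$ and $3$, the assets are simply independent Pareto variables.

**Theorem 2.1.** *Let $X$ be as in Example 1, let $1\le\Lambda=n^{o(1)}$ be deterministic, and put*

$$s=\big(n^{\delta_2}\Lambda\log n\big)^{-1/(1-\gamma)},\qquad\theta^\circ=\frac{e_1+se_2}{1+s}.$$

*With high probability, the following hold for all $\theta\in\Theta$ with $\theta_2\le s/5$.*

*(a) If $\Lambda=1$, then $\theta^\circ$ dominates $\theta$.*

*(b) If $d=2$, then every $\Lambda$-stable criterion is strictly smaller at $\theta^\circ$ than at $\theta$.*

*On this event, every undominated portfolio in case (a), and every minimizer of a $\Lambda$-stable criterion in case (b), satisfies*

$$R_\beta(\hat\theta)\ \ge\ K^{-1}(\Lambda\log n)^{-1/(1-\gamma)}\big(n\beta^{1-\gamma}\big)^{-\delta_2/(1-\gamma)}\tag{2}$$

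*for all small $\beta$, where $K$ depends only on the law of $X$.*

In particular, if $n\beta^{1-\gamma}(\log n)^{1/\delta_2}\to0$, then all undominated portfolios are worse than the optimum by an unbounded factor.

**Remark 1.** For $d=2$ and $\theta_2\le s/5$, we have $\|\theta^\circ\|_p\le\|\theta\|_p$ for every $p\ge1$. So (2) persists if an $\ell_p$ penalty is added to any of these criteria. This includes Wasserstein-robust CVaR centred at the empirical law, which has that form when the support is unrestricted [12].

### 2.3. The estimated gradient has the wrong sign at every tail level

For mixtures of sample CVaRs, the logarithm in (2) can be removed, and the bound holds for a large class of distributions.

**Assumption 2** (weak tail dependence). There is $\chi\in[0,\gamma)$ such that, for all $j\in H$ and $l\ne j$,

$$E\big[X_j\,\mathbb I(X_l\ge u^{-\xi_l})\big]=O(u^{1-\chi})\quad\text{as }u\to0.$$

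Independent assets satisfy this with $\chi=0$. It also holds for a Gaussian copula whose correlations satisfy $\varrho_{jl}^2<(\alpha_j-1)/(\alpha_1-1)$. To see this, take $p$ just below $\alpha_j$ in Nelson's inequality [7]. That inequality states that $E[f(G)g(G')]\le\|f\|_p\|g\|_q$ for standard normals with correlation $\varrho$, whenever $p,q\ge1$ and $(p-1)(q-1)\ge\varrho^2$. The $t$-copula in the portfolio experiment of [2] does not satisfy Assumption 2, and we claim no lower bound for it.

For $j\in H$ and $u=k/n$, define

$$w_j(k):=\max\big\{u^{\delta_j/(1-\xi_j)},\ u^{-\gamma}n^{-\xi_j}\big\}\ \ge\ n^{-\delta_j/(1-\gamma)}.\tag{3}$$

The inequality holds because the first entry increases in $k$, the second decreases, and both equal the right side at $k=n^{\delta_j/(1-\gamma)}$.

**Theorem 2.2.** *Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ there is $\eta>0$ such that, for all large $n$, the following holds with probability at least $1-\epsilon$. For all $k\le\eta n$, all $j\in H$, all $\theta\in\Theta$ with $\theta_j\le\eta w_j(k)$, and every subgradient $g$ of $S_k$ at $\theta$,*

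$$g^\top(e_j-\theta)\le-\tfrac12S_k(\theta)<0.$$

Thus every such level recommends buying more of asset $j$.

**Corollary 2.1.** *Suppose Assumptions 1 and 2 hold. Let $\hat\theta$ minimize $\sum_{k\le\hat k}\lambda_kS_k$ over $\Theta$. The weights $\lambda_k\ge0$, not all zero, and the cutoff $\hat k=o_P(n)$ may depend on the data. If $\hat\theta$ is consistent, then $n\beta^{1-\gamma}\to\infty$.*

## 3. Extrapolation based data-driven portfolios

The gradient estimator of [2, Algorithm 2] is a positive multiple of a subgradient of $S_k$, where $k=n\beta_0$. (Its convention includes one more observation, which only replaces $k$ by $k+1$.) Whatever value the Hill estimator takes, the rest points of projected gradient descent are therefore the minimizers of $S_k$ over $\Theta$. Let $\hat\theta^{(k)}$ be any such minimizer.

**Theorem 3.1.** *Suppose Assumption 1 holds, and let $k$ be deterministic with $k\to\infty$ and $\beta_0=k/n\to0$. Then $\hat\theta^{(k)}_j=O_P(w_j(k))$ for $j\in H$, and $\hat\theta^{(k)}$ is consistent if*

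$$\frac{\beta_0}{\beta}=o\big(\beta^{-\xi_-}\big)\qquad\text{and}\qquad n\beta\Big(\frac{\beta_0}{\beta}\Big)^{\gamma/\xi_+}\to\infty.\tag{4}$$

*If Assumption 2 also holds, then (4) is necessary for consistency.*

Sample averaging is the case $\beta_0=\beta$, where (4) reads $n\beta\to\infty$. The second condition shows that extrapolation saves the factor $(\beta_0/\beta)^{\alpha_{\min}/\alpha_{\max}}$. The first is a limit on $\beta_0/\beta$ that no amount of data removes. This does not contradict the theorems of [2], which keep both $\theta$ and the order of $\beta_0/\beta$ fixed.

**Corollary 3.1.** *Suppose Assumptions 1 and 2 hold. There is a level $k=o_P(n)$, possibly data-dependent, for which $\hat\theta^{(k)}$ is consistent if and only if*

$$n\beta^{\,1-\gamma\xi_-/\xi_+}\to\infty.$$

A single level therefore reaches the exponent $1-\gamma$ only if all heavy assets have the same index. For indices $6,5,3$ it needs $n\gg\beta^{-9/10}$, while the barrier is $\beta^{-5/6}$. The reason is that (3) is minimized at a different level for each heavy index. The next rule uses all these levels at once. It estimates the indices from the sample maxima, in the manner of [1].

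> **Algorithm 1: CVaR minimization with one level per asset**
>
> **Input:** Samples $X^1,\dots,X^n$.
>
> **Step 1:** Compute $\hat\xi_j=\log X_{j,(1)}/\log n$ and $\hat\gamma=\min_j\hat\xi_j$. If some $\hat\xi_j\notin(0,1)$, return any minimizer of $S_1$.
>
> **Step 2:** For $j=1,\dots,d$, set $\hat k_j=\big\lceil\max\{\log n,\ n^{(\hat\xi_j-\hat\gamma)/(1-\hat\gamma)}\}\big\rceil$.
>
> **Step 3:** Return a minimizer $\tilde\theta$ over $\Theta$ of $\ \sum_{j=1}^d\hat k_j^{\,\hat\gamma-1}S_{\hat k_j}(\theta)$.

By (1), Step 3 is a linear program. The output is undominated and does not depend on $\beta$.

**Theorem 3.2.** *Under Assumption 1, $\tilde\theta$ is consistent whenever $n\beta^{1-\gamma}\to\infty$. For every sequence $\beta\to0$,*

$$R_\beta(\tilde\theta)=O_P\Big(1+\big(n\beta^{1-\gamma}\big)^{-(\xi_+-\gamma)/(1-\gamma)}\Big).$$

**Remark 2.** Take asset 2 to be the heaviest in Example 1. Theorem 3.2 then matches (2) up to the logarithmic factor. It matches Corollary 2.1 exactly.

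**Remark 3.** The barrier can be avoided by giving up undominatedness. Keep only the assets with $\hat\xi_j\le\hat\gamma+(\log n)^{-1/2}$, and minimize $S_{\lceil\sqrt n\rceil}$ over them. By Lemma 4.1 below, the retained set is $J$ with high probability. By Lemma 4.2, the result is consistent for every $\beta\to0$. So under Assumption 1, no fixed distribution can defeat all procedures. Theorem 2.1 identifies the price of passing the barrier: one must choose a portfolio that the data rank below another at every quantile.

## 4. Proofs

We use three intermediate results, which hold under Assumption 1 and are proved in the appendix. Define

$$D_\beta(\theta):=\sum_{j\in H}\theta_j\beta^{-\delta_j},$$

and let $\Theta_J$ be the set of portfolios supported on $J$.

**Proposition 4.1.** *(a) For small $\beta$, $V_\beta\asymp\beta^{-\gamma}$ and $R_\beta\asymp1+D_\beta$ uniformly on $\Theta$.*

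*(b) For every $a>0$ there is $a'>0$ such that, for small $\beta$, $D_\beta(\theta)\ge a$ implies $R_\beta(\theta)\ge1+a'$.*

**Lemma 4.1.** *For every $\epsilon>0$ there are $M\ge1$ and $u_0>0$ such that the following event $\mathcal E$ has probability at least $1-\epsilon$ for all $n$. For every $j$,*

$$X_{j,(m)}\le M(n/m)^{\xi_j}\ \text{ for }m\le n,\qquad X_{j,(m)}\ge M^{-1}(n/m)^{\xi_j}\ \text{ for }m\le u_0n.$$

**Lemma 4.2.** *Let $k_n\to\infty$ and $T=\sum_k\lambda_kS_k$. Suppose the random weights $\lambda_k\ge0$ are not all zero and are, with high probability, supported on $[k_n,n/k_n]$. If $T(\hat\theta)\le\min_{\Theta_J}T$ with high probability and $D_\beta(\hat\theta)\to0$ in probability, then $\hat\theta$ is consistent.*

### 4.1. Proof of Theorem 2.1

Write $W^i=X_1^i+sX_2^i$ and

$$\varepsilon=\frac{s}{8\Lambda},\qquad x_0=\max\{1,\Lambda/2\},\qquad x_1=\Big(\frac{\varepsilon n}{60\log n}\Big)^{\gamma}.$$

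Then $x_1=n^{\gamma(1-\xi_2)/(1-\gamma)+o(1)}$ and $sn^{\xi_2}/x_1=480^\gamma(\Lambda\log n)^{\gamma-1}\to0$. Hence

$$n(s/x_1)^{\alpha_2}\to0.\tag{5}$$

Steps 1 and 2 show that, with high probability,

$$\#\{i:W^i>(1+\varepsilon)x\}\le\#\{i:X_1^i>x\}\quad\text{for all }x\ge x_0.\tag{6}$$

**Step 1: the range $x>x_1$.** Since $X_2\le bY$, (5) gives $\max_isX_2^i\le x_1/2$ with high probability. We claim that, with high probability, also

$$X_1^i>x_1/2\ \Longrightarrow\ X_2^i\le X_1^i/(8\Lambda)\quad\text{for all }i.$$

If $\alpha_1\ge\alpha_2^2$, this holds for large $n$, because $X_2\le b$ when $X_1>2$. If $\alpha_1<\alpha_2^2$, the expected number of exceptions is at most

$$nP(X_1>x_1/2)\,P\big(bY>x_1/(16\Lambda)\big)=n^{(\xi_2-\gamma/\xi_2)/(1-\gamma)+o(1)}\to0.$$

On these two events, $W^i>(1+\varepsilon)x$ implies $X_1^i>x_1/2$. Then $W^i\le(1+\varepsilon)X_1^i$, and so $X_1^i>x$.

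**Step 2: the range $x_0\le x\le x_1$.** Consider the grid points $y=x_0(1+\varepsilon/4)^m\le x_1$, $m\ge0$. There are $O(\varepsilon^{-1}\log n)=o(n)$ of them. For each, put $\mu=n\varepsilon y^{-\alpha_1}\ge60\log n$, and define the binomial counts

$$G=\#\{i:(1+\tfrac\varepsilon4)y<X_1^i\le(1+\tfrac\varepsilon2)y\},$$
$$B=\#\{i:X_1^i\le(1+\tfrac\varepsilon2)y,\ W^i>(1+\varepsilon)y\}.$$

For large $n$, $EG\ge\mu/5$.

To bound $EB$, condition on $Y$. Either $sbY>y/2$, or an observation counted by $B$ has $X_1$ in an interval of length $sbY$ inside $(y/2,\infty)$. There the density of $X_1$ is at most $\alpha_1(2/y)^{\alpha_1+1}$. Therefore

$$\frac{EB}{\mu}\le\frac{(2sb)^{\alpha_2}y^{\alpha_1-\alpha_2}}{\varepsilon}+\frac{8\Lambda}{y}\,\alpha_12^{\alpha_1+1}b\,EY\le\frac{n(2sb/x_1)^{\alpha_2}}{60\log n}+\frac1{40}.$$

The second inequality uses $\Lambda/2\le y\le x_1$ and the choice of $b$. By (5), $EB\le\mu/20$ for large $n$. Chernoff's bounds give

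$$P(G\le\mu/10)\le e^{-\mu/40},\qquad P(B\ge\mu/10)\le e^{-\mu/60}.$$

Both are at most $1/n$. So with high probability, $B\le G$ at every grid point.

Given $x$, choose the grid point with $y\le x<(1+\varepsilon/4)y$. The left side of (6) is at most

$$B+\#\{i:X_1^i>(1+\tfrac\varepsilon2)y\}=B-G+\#\{i:X_1^i>(1+\tfrac\varepsilon4)y\}\le\#\{i:X_1^i>x\}.$$

**Step 3: conclusion.** With high probability, $X_{1,(k)}\ge x_0$ for all $k\le n\Lambda^{-\alpha_1}$. This is trivial if $\Lambda\le2$. Otherwise, the number of $X_1^i$ above $\Lambda/2$ is binomial with mean $2^{\alpha_1}n\Lambda^{-\alpha_1}=n^{1-o(1)}$, and Chernoff's bound applies. Taking $x=X_{1,(k)}$ in (6) gives

$$X_{1,(k)}\le W_{(k)}\le(1+\varepsilon)X_{1,(k)}\quad\text{for all }k\le n\Lambda^{-\alpha_1}.\tag{7}$$

For (a), note that $\theta^\top X\ge(1-\theta_2)X_1$. So for all $k\le n$,

$$L_{(k)}(\theta^\circ)\le\frac{1+s/8}{1+s}X_{1,(k)}<(1-s/5)X_{1,(k)}\le L_{(k)}(\theta).$$

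For (b), write $\theta=(e_1+re_2)/(1+r)$ with $0\le r\le s/4$. The order statistics of $X_1^i+rX_2^i$ also satisfy (7). Homogeneity and stability give

$$\log F(\theta^\circ)-\log F(\theta)\le\Lambda\varepsilon+\log(1+r)-\log(1+s)\le\frac s8+\frac s4-\frac s2<0.$$

In both cases $\hat\theta_2>s/5$, and (2) follows from Proposition 4.1(a). ∎

### 4.2. Proofs of Theorem 2.2 and Corollary 2.1

Take $\mathcal E$ from Lemma 4.1 with probability at least $1-\epsilon/2$.

**Step 1: a bound that is uniform over levels.** For $j\in H$, $l\ne j$ and $u\in(0,1]$, put

$$N_{jl}(u)=\sum_iX_j^i\,\mathbb I\big(X_l^i\ge u^{-\xi_l}/(dM)\big).$$

By Assumption 2, $EN_{jl}(u)\le Knu^{1-\chi}$. Fix $\chi'\in(\chi,\gamma)$. Apply Markov's inequality at each $u=2^{-r}$, sum over $r\ge0$, and use the monotonicity of $N_{jl}$. With probability at least $1-\epsilon/2$, and for a larger $K$,

$$N_{jl}(u)\le Knu^{1-\chi'}\quad\text{for all }j,l,u.\tag{8}$$

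We work on the intersection of this event with $\mathcal E$, and take $\eta\le u_0$.

**Step 2: observations that are large because of another asset.** Fix $k\le\eta n$ and $\theta\in\Theta$. Put $u=k/n$ and $v=L_{(k)}(\theta)$. By nonnegativity, $v\ge\theta_lX_{l,(k)}\ge\theta_lu^{-\xi_l}/M$ for every $l$. Some weight is at least $1/d$, so

$$v\ge u^{-\gamma}/(dM),\qquad S_k(\theta)\ge kv\ge nu^{1-\gamma}/(dM).\tag{9}$$

Let $I$ be a maximizing set for $S_k(\theta)$. Each $i\in I$ satisfies $\theta_lX_l^i\ge v/d$ for some $l$. If $l\ne j$, this implies $X_l^i\ge u^{-\xi_l}/(dM)$. By (8) and (9), these observations contribute at most $K\eta^{\gamma-\chi'}S_k(\theta)$ to $\sum_{i\in I}X_j^i$.

**Step 3: observations that are large because of asset $j$.** If $\theta_j=0$ there are none. Otherwise they satisfy $X_j^i\ge y:=v/(d\theta_j)$. We consider the two entries of (3) in turn.

If $\theta_j\le\eta u^{-\gamma}n^{-\xi_j}$, then (9) gives $y\ge n^{\xi_j}/(d^2M\eta)$. For small $\eta$ this exceeds $X_{j,(1)}$, so again there are none.

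Suppose instead that $\theta_j\le\eta u^{\delta_j/(1-\xi_j)}$. On $\mathcal E$, the number $m$ of observations with $X_j^i\ge y$ is at most $n(M/y)^{\alpha_j}$. Their sum is at most $Kn^{\xi_j}m^{1-\xi_j}\le Kny^{1-\alpha_j}$. By (9),

$$\frac{ny^{1-\alpha_j}}{kv}\le K\,\theta_j^{\alpha_j-1}u^{-1}v^{-\alpha_j}\le K\eta^{\alpha_j-1}u^{\delta_j\alpha_j-1+\gamma\alpha_j}=K\eta^{\alpha_j-1}.$$

For small $\eta$, Steps 2 and 3 give $\sum_{i\in I}X_j^i\le S_k(\theta)/2$. Hence $g_j\le S_k(\theta)/2$ for every subgradient $g$. Since $g^\top\theta=S_k(\theta)$, the theorem follows.

For the corollary, a minimizer $\hat\theta$ has a subgradient $g$ with $g^\top(e_j-\hat\theta)\ge0$. On the event of the theorem, and when $\hat k\le\eta n$, (3) therefore gives $\hat\theta_j>\eta n^{-\delta_j/(1-\gamma)}$. Thus

$$D_\beta(\hat\theta)\ge\eta\big(n\beta^{1-\gamma}\big)^{-\delta_j/(1-\gamma)}.$$

If $n\beta^{1-\gamma}$ is bounded along a subsequence, Proposition 4.1(b) excludes consistency. ∎

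### 4.3. Proofs of Theorems 3.1 and 3.2

Both upper bounds rest on one deterministic inequality.

**Lemma 4.3.** *Let $\hat\theta$ minimize $T=\sum_k\lambda_kS_k$ over $\Theta$, where all $\lambda_k\ge0$, and put $T^*=T(\hat\theta)$. For any $j,k,m$,*

$$\lambda_k\,m\,X_{j,(m)}>T^*\quad\Longrightarrow\quad\hat\theta_j\le\frac{T^*}{k\lambda_kX_{j,(m)}}.$$

*Proof.* Suppose the conclusion fails. Then $\hat\theta_j>0$ and

$$\hat\theta_jX_{j,(m)}>\frac{T^*}{k\lambda_k}\ge\frac{S_k(\hat\theta)}{k}\ge L_{(k)}(\hat\theta).$$

So the $m$ largest observations of asset $j$ belong to every maximizing set for $S_k(\hat\theta)$. Every subgradient $g$ of $T$ at $\hat\theta$ then has $g_j\ge\lambda_kmX_{j,(m)}>T^*$. By optimality on the simplex, however, some subgradient is constant on the support of $\hat\theta$. That constant is $g^\top\hat\theta=T^*$, a contradiction. ∎

**Proof of Theorem 3.1.** Take $T=S_k$ and $u=k/n$. On $\mathcal E$, $T^*\le S_k(e_1)\le Knu^{1-\gamma}$. Choose

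$$m=\big\lceil K'nu^{(1-\gamma)/(1-\xi_j)}\big\rceil$$

with $K'$ a large constant. For large $n$ we have $m\le u_0n$, and $mX_{j,(m)}\ge M^{-1}n(m/n)^{1-\xi_j}>T^*$. Lemma 4.3 gives

$$\hat\theta^{(k)}_j\le Ku^{-\gamma}(m/n)^{\xi_j}\le Kw_j(k).$$

With $c=\beta_0/\beta$, direct substitution gives

$$w_j(k)\beta^{-\delta_j}=\max\Big\{\big(c\beta^{\xi_j}\big)^{\delta_j/(1-\xi_j)},\ \big(n\beta c^{\gamma/\xi_j}\big)^{-\xi_j}\Big\}.\tag{10}$$

Also $n\beta c^{\gamma/\xi_j}\ge\min\{k,\,n\beta c^{\gamma/\xi_+}\}$, as one sees by separating the cases $c<1$ and $c\ge1$. So (4) holds if and only if (10) tends to zero for every $j\in H$.

Sufficiency now follows from Lemma 4.2 with $k_n=\min\{k,n/k\}$. Under Assumption 2, Theorem 2.2 gives $\hat\theta_j^{(k)}>\eta w_j(k)$ for all $j\in H$ with probability at least $1/2$. Necessity follows from Proposition 4.1(b). ∎

**Proof of Corollary 3.1.** Put $a_n=n\beta^{1-\gamma\xi_-/\xi_+}$. If $a_n\to\infty$, take $k=\lceil\beta^{-\xi_-(1-\gamma/\xi_+)}\rceil$. Then $k\to\infty$ and $c\sim\beta^{-\xi_-}/a_n$. Hence $k/n\to0$ and (4) holds.

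Conversely, let $a_n\le A$ along a subsequence, and consider any $k$. If $c\ge\beta^{-\xi_-}$, then (10) is at least $1$ for an asset with $\xi_j=\xi_-$. Otherwise, (10) is at least $A^{-\xi_+}$ for an asset with $\xi_j=\xi_+$. Theorem 2.2 is uniform in $k\le\eta n$, so Proposition 4.1(b) excludes consistency for data-dependent levels too. ∎

**Proof of Theorem 3.2.** On $\mathcal E$, for large $n$, we have $\hat\xi_j=\xi_j+O(1/\log n)$ and $\hat\gamma=\gamma+O(1/\log n)$. It follows that:

- $k^{\hat\gamma}\asymp k^\gamma$ uniformly over $k\le n$;
- $\hat k_j\asymp n^{\delta_j/(1-\gamma)}$ for $j\in H$;
- all the $\hat k_j$ lie in $[\log n,\,n/\log n]$.

Let $T$ be the criterion in Step 3. Since $S_k(e_1)\le Kn^\gamma k^{1-\gamma}$, we have $T^*\le T(e_1)\le Kn^\gamma$.

Fix $j\in H$. The coefficient $\lambda$ of $S_{\hat k_j}$ in $T$ is at least $\hat k_j^{\hat\gamma-1}\ge K^{-1}n^{-\delta_j}$. Thus $\lambda mX_{j,(m)}\ge K^{-1}n^\gamma m^{1-\xi_j}$, which exceeds $T^*$ when $m$ is a large constant. Lemma 4.3 gives

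$$\tilde\theta_j\le K/\hat k_j\le Kn^{-\delta_j/(1-\gamma)}.$$

Therefore

$$D_\beta(\tilde\theta)=O_P\Big(\max_{j\in H}\big(n\beta^{1-\gamma}\big)^{-\delta_j/(1-\gamma)}\Big).$$

Lemma 4.2 gives consistency, and Proposition 4.1(a) gives the rate. ∎

## 5. Conclusions

With unequal tail indices, an accurate extrapolation formula at each fixed portfolio does not yield an accurate optimizer. Among procedures that respect stochastic dominance in the sample, the best saving over sample averaging that can be guaranteed is $\beta^{-1/\alpha_{\max}}$, up to a logarithmic factor. This is the order of the optimal CVaR itself. Under weak tail dependence, single-level gradient extrapolation attains this saving precisely when there are two distinct indices, while one level per asset always does. The results are asymptotic, and they concern nonnegative losses and long-only portfolios.

## Appendix A. Proofs of the intermediate results

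Let $Z\ge0$ satisfy $P(Z>x)\sim bx^{-1/\xi}$, with $b>0$ and $\xi\in(0,1)$. Its upper quantile function satisfies $Q(u)\sim(b/u)^\xi$ as $u\to0$, and its CVaR is

$$\beta^{-1}\int_0^\beta Q(u)\,du\sim\frac{b^\xi}{1-\xi}\,\beta^{-\xi}.\tag{11}$$

Let $\Gamma_m$ be the partial sums of i.i.d. standard exponential variables. The decreasing order statistics $Z_{(m)}$ of $n$ copies of $Z$ are jointly distributed as $Q(\Gamma_m/\Gamma_{n+1})$.

**Proof of Proposition 4.1.** Monotonicity and sublinearity give

$$\max_j\theta_jC_\beta(e_j)\le C_\beta(\theta)\le\sum_j\theta_jC_\beta(e_j).$$

By (11), $\beta^\gamma C_\beta(\theta)\asymp\sum_j\theta_j\beta^{-\delta_j}\asymp1+D_\beta(\theta)$. Since $D_\beta(e_1)=0$, part (a) follows.

For (b), we may assume $R_\beta(\theta)\le2$. Choose $j\in H$ with $\theta_j\ge(a/d)\beta^{\delta_j}$. By (a), $\theta_j=O(\beta^{\delta_j})$. The first minimum in (1) is attained at a quantile $v\in[0,2V_\beta]$. For $x,y,v\ge0$ we have $(x+y-v)^+\ge(x-v)^++(y-v)^+$. Hence

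$$C_\beta(\theta)\ge C_\beta(\theta-\theta_je_j)+\beta^{-1}E(\theta_jX_j-v)^+\ge V_\beta\big[1-\theta_j+\beta^{-1}P(\theta_jX_j>3V_\beta)\big].$$

Since $3V_\beta/\theta_j\le K\beta^{-\xi_j}$, the last term in the bracket is bounded below by a positive constant depending on $a$. As $\theta_j\to0$, part (b) follows. ∎

**Proof of Lemma 4.1.** By the strong law, $0<\inf_m\Gamma_m/m\le\sup_m\Gamma_m/m<\infty$ almost surely. So there is $a>0$, independent of $n$, such that with probability at least $1-\epsilon/d$,

$$am/n\le\Gamma_m/\Gamma_{n+1}\le m/(an)\quad\text{for all }m\le n.$$

Also $Q(u)\le Ku^{-\xi}$ on $(0,1)$, and $Q(u)\ge K^{-1}u^{-\xi}$ for small $u$. Apply these bounds to each $X_j$ and take a union bound. ∎

**Proof of Lemma 4.2.** For $\phi\in\Theta_J$, let $b(\phi)>0$ be the limit in Assumption 1, and put $h(\phi)=b(\phi)^\gamma/(1-\gamma)$. By (11), $\beta^\gamma C_\beta(\phi)\to h(\phi)$. By sublinearity, these functions are uniformly Lipschitz on $\Theta_J$. So the convergence is uniform and $h$ is continuous. Let $h^*=\min_{\Theta_J}h>0$.

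Write a portfolio with heavy weight $w<1$ as $(1-w)\phi$ plus its heavy part, where $\phi\in\Theta_J$. Then

$$(1-w)C_\beta(\phi)\le C_\beta(\theta)\le C_\beta(\phi)+K\beta^{-\gamma}D_\beta(\theta).\tag{12}$$

An optimal portfolio has $D_\beta=O(1)$ by Proposition 4.1(a), so its heavy weight tends to zero. Hence $\beta^\gamma V_\beta\to h^*$.

Next fix $\phi\in\Theta_J$. The exponential representation and the strong law give

$$L_{(m)}(\phi)=(1+o_P(1))\big(b(\phi)n/m\big)^\gamma\quad\text{uniformly over }\sqrt{k_n}\le m\le n/k_n.$$

By the argument of Lemma 4.1, the terms with $m<\sqrt{k_n}$ sum to $O_P(n^\gamma k_n^{(1-\gamma)/2})$. Therefore

$$S_k(\phi)=\big(h(\phi)+o_P(1)\big)\,n^\gamma k^{1-\gamma}\quad\text{uniformly over }k_n\le k\le n/k_n.$$

With $A=\sum_k\lambda_kn^\gamma k^{1-\gamma}$, it follows that $T(\phi)/A\to h(\phi)$ in probability. The convergence is uniform on $\Theta_J$, because

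$$|T(\phi)-T(\phi')|\le\sum_{l\in J}|\phi_l-\phi'_l|\,T(e_l)\qquad\text{and}\qquad T(e_l)/A=O_P(1).$$

Finally, let $\hat w$ and $\hat\phi$ be the heavy weight and the normalized light part of $\hat\theta$. We have $\hat w\le D_\beta(\hat\theta)\to0$ and, with high probability,

$$(1-\hat w)T(\hat\phi)\le T(\hat\theta)\le\min_{\Theta_J}T.$$

Thus $h(\hat\phi)\to h^*$ in probability, and (12) gives $R_\beta(\hat\theta)\to1$ in probability. ∎

## References

[1] de Haan, L., & Resnick, S. I. (1980). A simple asymptotic estimate for the index of a stable distribution. *Journal of the Royal Statistical Society, Series B*, 42, 83–87.

[2] Deo, A., & Murthy, K. (2020). Optimizing tail risks using an importance sampling based extrapolation for heavy-tailed objectives. arXiv:2008.09818.

[3] Deo, A., & Murthy, K. (2025). The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728.

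[4] Hyung, N., & de Vries, C. G. (2007). Portfolio selection with heavy tails. *Journal of Empirical Finance*, 14(3), 383–400.

[5] Kondor, I., & Varga-Haszonits, I. (2010). Instability of portfolio optimization under coherent risk measures. *Advances in Complex Systems*, 13(3), 425–437.

[6] Mainik, G., & Rüschendorf, L. (2010). On optimal portfolio diversification with respect to extreme risks. *Finance and Stochastics*, 14(4), 593–623.

[7] Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.

[8] Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli*, 20(2), 979–989.

[9] Pardhi, S., & Deo, A. Minimizing portfolio tail risk via extreme-value distributionally robust optimization. arXiv:2612.42477.

[10] Resnick, S. I. (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer.

[11] Rockafellar, R. T., & Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7), 1443–1471.

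[12] Wozabal, D. (2014). Robustifying convex risk measures for linear portfolios: a nonparametric approach. *Operations Research*, 62(6), 1302–1315.
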